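# A Short Proof of Asymptotic Normality for an Explained Variation Estimator in High-dimensional Linear Models with Dense Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

The variation explained by a large number of covariates can be estimated without assuming that their effects are sparse. Chen (2022) showed that a closed-form estimator for this purpose is consistent and asymptotically normal when neither the covariates nor the errors need be normal. That proof combines a central limit theorem for eigenvectors of sample covariance matrices with a martingale central limit theorem. We give a short proof, under the same conditions, that uses neither. One observation changes the estimating function by an explicit amount, which is nearly a quadratic form in that observation. Replacing the observations one at a time by normal ones therefore gives a scalar recursion for the characteristic function, and the normal case is solved by a rotation. The only results needed from spectral theory are the Marchenko-Pastur law and, for one boundary value of the weight parameter, the boundedness of the largest eigenvalue.

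Keywords: Heritability; Lindeberg replacement; Marchenko-Pastur law; Quadratic form; Ridge regression.

## 1 Introduction

In genetic and environmental studies, many covariates may each have a small effect on an outcome, and the quantity of interest is the share of variation that they explain together. Yang et al (2010) estimated this share from a random effects model, and Jiang et al (2016) studied that method when the model is misspecified. For fixed effects, inference procedures were developed under normality by Dicker (2014), Dicker and Erdogdu (2016), and Janson et al (2017).

Chen (2022) removed the normality assumptions for an estimator defined by a weighted estimating equation. The main result there, Theorem 2, is asymptotic normality under finite eighth moments. Its proof separates the signal from the error. The signal part is handled by the eigenvector central limit theorems of Bai et al (2007) and Pan and Zhou (2008), which are substantial results in their own right. The error part is handled by the martingale theorem of Heyde and Brown (1970), whose conditions require bounds on a number of fourth-order sums of entries of the weight matrix. Hu and Li (2022) obtained a related theorem for the random effects likelihood estimator. They allow heteroscedastic errors but require symmetric sub-Gaussian covariates.

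In this paper we keep the signal and the error together and replace whole observations by normal ones. The increment due to one observation is close to a quadratic form. The mean of a quadratic form depends only on second moments, and its variance depends in addition only on fourth cumulants. Each replacement thus multiplies the characteristic function by the same explicit factor, up to a negligible error. For normal data the statistic reduces to a weighted sum of independent chi-square variables. The argument needs no truncation, martingales or contour integrals, and it does not distinguish $n\ge p$ from $n<p$.

The individual devices are known. The replacement method is due to Lindeberg (1922); see also Chatterjee (2006) and Korada and Montanari (2011). Moniri and Hassani (2024) apply it row by row to the limiting risk of ridge regression. The update formula is the recursive residual identity (Brown et al, 1975) in its ridge form. Deleting a column to control a coordinate of a ridge estimator follows El Karoui (2018) and Han and Shen (2023). Rotation of a normal design was used by Silverstein (1989) and by Dicker and Erdogdu (2016). Lytova and Pastur (2009) obtained a fourth-cumulant factor in a characteristic function by comparison with the normal case, for linear eigenvalue statistics. Our contribution is to combine these devices into a direct proof of Chen's theorem.

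Section 2 defines the estimator and computes the effect of one observation. Section 3 states the theorems and comments on the variance formula. Section 4 discusses the scope of the argument. Complete proofs follow the references, in the Supplementary Material.

## 2 The estimating equation and its increments

### 2.1 Formulation of the problem

Consider the standardized model
$$Y=Z\alpha+\epsilon,$$
where $Z$ is an $n\times p$ matrix of covariates, $\alpha\in\mathbb R^p$ is nonrandom, and the errors have variance $\sigma_\epsilon^2$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Put $\sigma_s^2=|\alpha|^2$. The outcome has variance $\sigma_s^2+\sigma_\epsilon^2=1$, so the explained variation is $r^2=\sigma_s^2$.

Fix $0\le\lambda<\infty$ and let
$$M=\frac{ZZ^t}{p},\qquad K=\frac{Z^tZ}{p},\qquad g(x)=\frac{x-1}{(1+\lambda x)^2},\qquad h(x)=xg(x),\qquad W=g(M).$$
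The estimator of Chen (2022) is
$$\hat r_\lambda^2=\frac{\operatorname{tr}\{W(YY^t-I)\}}{\operatorname{tr}\{W(M-I)\}}.$$
It may be defined arbitrarily when the denominator vanishes, an event whose probability will tend to zero. Its error is
$$\hat r_\lambda^2-r^2=\frac{F}{\operatorname{tr}\{W(M-I)\}},\qquad F=Y^tWY-\sigma_s^2\operatorname{tr}(WM)-\sigma_\epsilon^2\operatorname{tr}W.\tag{1}$$

### 2.2 The effect of one observation

Let $G=(I+\lambda M)^{-1}$, and let a dot denote the derivative $\partial_\lambda$. From $\dot G=-MG^2$ we get $\partial_\lambda(\lambda G)=G^2$ and $W=-\partial_\lambda\{(1+\lambda)G\}$. Hence
$$F=-\partial_\lambda\Big[(1+\lambda)\big\{Y^tGY-\sigma_s^2\operatorname{tr}(MG)-\sigma_\epsilon^2\operatorname{tr}G\big\}\Big].\tag{2}$$

Single out observation $k$, with covariate vector $z$ and error $\epsilon_k$. A minus subscript marks a quantity computed from the other $n-1$ observations. Define
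$$R=(I+\lambda K_-)^{-1},\qquad \hat\alpha=\frac{\lambda}{p}Z_-^tG_-Y_-,\qquad u=\alpha-\hat\alpha,$$
$$e=\epsilon_k+z^tu,\qquad d=1+\frac{\lambda}{p}z^tRz.$$
Thus $\hat\alpha$ is the ridge estimator without observation $k$, and $e$ is its error in predicting $Y_k$. Since $I-\lambda Z_-^tG_-Z_-/p=R$, the Schur complement of $I+\lambda M_-$ in $I+\lambda M$ is $d$. Block inversion gives
$$Y^tGY=Y_-^tG_-Y_-+\frac{e^2}{d},\qquad \det(I+\lambda M)=d\,\det(I+\lambda M_-),\qquad G_{kk}=\frac1d.$$

We also have $\operatorname{tr}(MG)=\partial_\lambda\log\det(I+\lambda M)$ and $G=I-\lambda MG$. Adding the observation therefore increases $\operatorname{tr}(MG)$ by $\dot d/d$ and $\operatorname{tr}G$ by $1-\lambda\dot d/d$. Substituting in (2) yields the exact formula
$$\Delta:=F-F_-=a\,e^2+b\,e\dot e+c,\tag{3}$$
where $\dot e=z^t\dot u$ and
$$a=-\partial_\lambda\frac{1+\lambda}{d}=W_{kk},\qquad b=-\frac{2(1+\lambda)}{d},\qquad c=\sigma_\epsilon^2+\partial_\lambda\Big\{(1+\lambda)(\sigma_s^2-\lambda\sigma_\epsilon^2)\frac{\dot d}{d}\Big\}.$$

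The coefficients $a,b,c$ are fixed polynomials in $1/d$, $\dot d/d$ and $\ddot d/d$. They depend on the data only through
$$D=(d,\dot d,\ddot d)=(1,0,0)+\frac1p\big(\lambda z^tRz,\ z^tR^2z,\ -2z^tK_-R^3z\big).\tag{4}$$
The vector $D$ concentrates around its mean given the other observations. Once $D$ is replaced by that mean, $\Delta$ becomes a constant plus a quadratic form in $(z,\epsilon_k)$. The proofs rest on this fact.

## 3 Asymptotic properties of the estimator

### 3.1 Consistency and asymptotic normality

The conditions are those of Chen (2022).

1. The entries of $Z$ are independent copies of a variable with mean $0$, variance $1$ and finite eighth moment.
2. The errors are independent of $Z$. They are independent copies of a variable with mean $0$, variance $\sigma_\epsilon^2>0$ and finite eighth moment.
3. The ratio $n/p$ tends to $\xi\in(0,\infty)$, and $|\alpha|^2=\sigma_s^2=1-\sigma_\epsilon^2$ for every $n$.
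4. Either $EZ_{11}^4=3$ or $\max_j|\alpha_j|\to0$.

Let $\mu$ and $\nu$ be the Marchenko-Pastur laws that arise as the limiting spectral distributions of $M$ and $K$, respectively. With $x_\pm=(1\pm\sqrt\xi)^2$, the law $\mu$ has density $\sqrt{(x_+-x)(x-x_-)}/(2\pi\xi x)$ on $[x_-,x_+]$. The density of $\nu$ there is $\xi$ times as large. Each law puts its remaining mass, if any, at zero.

*Theorem 1.* If Conditions 1-3 hold, then $\hat r_\lambda^2\to r^2$ in probability for each fixed $\lambda\ge0$.

Consistency will come from the same replacement identity as the main theorem, applied at a coarser scale.

*Theorem 2.* If Conditions 1-4 hold, then $\sqrt n(\hat r_\lambda^2-r^2)\to N(0,v_\lambda^2)$ in distribution for each fixed $\lambda\ge0$. Here
$$v_\lambda^2=\frac{1}{C^2}\Big\{2\tau^2\sigma_s^4/\xi+4\sigma_\epsilon^2\sigma_s^2S_1+2\sigma_\epsilon^4S+T(E\epsilon_1^4-3\sigma_\epsilon^4)\Big\},$$
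with
$$C=\int(x-1)g\,\mathrm d\mu>0,\qquad S=\int g^2\,\mathrm d\mu,\qquad S_1=\int xg^2\,\mathrm d\mu,\qquad T=\Big(\int g\,\mathrm d\mu\Big)^2,$$
$$\tau^2=\int h^2\,\mathrm d\nu-\Big(\int h\,\mathrm d\nu\Big)^2.$$
Moreover, $C$, $S$, $S_1$ and $T$ are the respective limits in probability of $n^{-1}\operatorname{tr}\{W(M-I)\}$, $n^{-1}\operatorname{tr}W^2$, $n^{-1}\operatorname{tr}(W^2M)$ and $n^{-1}\sum_iW_{ii}^2$.

### 3.2 Remarks on the asymptotic variance

The measure in $\tau^2$ must be the limiting law of the $p\times p$ matrix $K$. This agrees with the estimator $\hat\tau^2$ in Section 3.2 of Chen (2022), which equals $p^{-1}\operatorname{tr}h(K)^2-\{p^{-1}\operatorname{tr}h(K)\}^2$. The density displayed for $\nu$ in the supplement of that paper is the density of $\mu$, and it has to be multiplied by $\xi$. For example, at $\lambda=0$ the correct value is $\tau^2=\xi^2+4\xi^3$, whereas $\mu$ would give $\xi+3\xi^2+\xi^3$.

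The earlier proof ends with a further term proportional to $E\epsilon_1^3$, which is absent from the stated theorem. No such term arises here, because the variance of a quadratic form in independent centered variables does not involve third moments.

## 4 Discussion

The proof shows the role of each condition. Eighth moments control the fourth moments of the quadratic forms in (4). Condition 4 is used once, to remove the fourth cumulant of the covariates from the variance of an increment. The fourth cumulant of the error remains because the coefficient of $\epsilon_k^2$ in (3) is $W_{kk}$, which need not tend to zero.

As in Theorems 1 and 2 of Chen (2022), the weight parameter is fixed and the variables are standardized by their population moments. We do not treat estimated weights, estimated standardization or correlated covariates. The least squares estimator in Theorem 3 of that paper is a different statistic and is not considered here.

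---

# Supplementary Material

## S1 Proofs of the theorems

Throughout, $L$ denotes a constant that may depend on $\lambda$, on bounds for $n/p$, and on the two laws in Conditions 1 and 2. It does not depend on $n$ or on a row or column index. We use three standard facts.

**(a)** Let the entries of $Z$ be independent, with mean $0$, variance $1$ and uniformly bounded fourth moments. Their laws may vary with position and with $n$. If $n/p\to\xi$, then the empirical spectral distributions of $M$ and $K$ converge weakly in probability to $\mu$ and $\nu$ (Bai and Silverstein, 2010, Theorem 3.10).

**(b)** Under Condition 1, if $n/p\to\xi$, then $\|M\|=O_P(1)$ (Yin et al, 1988). This is needed only for $\lambda=0$.

**(c)** Let $x$ have independent coordinates with mean $0$, variance $1$ and uniformly bounded eighth moments. For a nonrandom vector $v$ and a nonrandom symmetric matrix $A$,
$$E(v^tx)^8\le L|v|^8,\qquad E(x^tAx-\operatorname{tr}A)^4\le L(\operatorname{tr}A^2)^2.$$
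These are the Marcinkiewicz-Zygmund inequality and Lemma B.26 of Bai and Silverstein (2010). For nonrandom symmetric $A$ and $B$, direct expansion also gives
$$\operatorname{cov}(x^tAx,x^tBx)=2\operatorname{tr}(AB)+\sum_j(Ex_j^4-3)A_{jj}B_{jj}.\tag{S1}$$

The functions $g$, $g^2$, $(x-1)g$, $xg^2$, $h$ and $h^2$ are continuous on $[0,\infty)$, and they are bounded if $\lambda>0$. By (a) and (b), each such function $f$ satisfies
$$n^{-1}\operatorname{tr}f(M)\to\int f\,\mathrm d\mu,\qquad p^{-1}\operatorname{tr}f(K)\to\int f\,\mathrm d\nu\tag{S2}$$
in probability, both for the given covariates and for normal ones. This gives the limits $C$, $S$ and $S_1$. We have $C>0$ because $(x-1)g(x)>0$ for $x\ne1$. By (1), it remains to study $F$ and to identify $T$.

**The replacement identity.** For $0\le k\le n$, form a sample whose first $k$ observations have the given law and whose other observations have $N(0,I_p)$ covariates and $N(0,\sigma_\epsilon^2)$ errors, all independent. Let $\varphi_k$ be the characteristic function of $F$ for this sample. Samples $k$ and $k-1$ can be taken to share all observations except the $k$th. Write $E_-$ for expectation given the shared observations.

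Let $\bar a,\bar b,\bar c$ be the coefficients in (3) evaluated at $\bar D=E_-D$, and put
$$\bar\Delta=\bar a\,e^2+\bar b\,e\dot e+\bar c.$$
By (4), $\bar D$ is the same for the two laws of observation $k$. Its first coordinate is at least $1$ and its second lies in $[0,1]$, so $|\bar a|+|\bar b|\le L$. Lemmas S.1 and S.2 in Section S2 show that, under Conditions 1-3 and for either law,
$$\sum_jE(u_j^4+\dot u_j^4)\le L\Big(\sum_j\alpha_j^4+\frac1n\Big),\tag{S3}$$
$$E\big|E_-(\Delta-\bar\Delta)\big|+E(\Delta-\bar\Delta)^2+E(a-\bar a)^2\le\frac Ln,\qquad E\bar\Delta^4\le L.\tag{S4}$$

The derivative of $\exp(\mathrm iy)-\mathrm iy$ has modulus at most $|y|$. Hence, for real $y$ and $\bar y$,
$$\big|\exp(\mathrm iy)-1-\mathrm iy+\bar y^2/2\big|\le|y-\bar y|\,\big(|y-\bar y|+|\bar y|\big)+|\bar y|^3.$$
Take $y=s\Delta$ and $\bar y=s\bar\Delta$. By (S4) and the Cauchy-Schwarz inequality,
$$E\Big|E_-\exp(\mathrm is\Delta)-1-\mathrm isE_-\bar\Delta+\frac{s^2}{2}E_-\bar\Delta^2\Big|\le L\delta_n(s),\qquad \delta_n(s)=\frac{|s|}{n}+\frac{s^2}{\sqrt n}+|s|^3.\tag{S5}$$

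Now $\bar\Delta=x^tBx+\bar c$, where $x=(z^t,\epsilon_k/\sigma_\epsilon)^t$ and the symmetric matrix $B$ depends only on the shared observations. The diagonal entries of $B$ are $\bar au_j^2+\bar bu_j\dot u_j$ for $j\le p$, followed by $\bar a\sigma_\epsilon^2$. Thus $E_-\bar\Delta=\operatorname{tr}B+\bar c$ is the same for the two laws. By (S1), the value of $E_-\bar\Delta^2$ under the given law minus its value under the normal law is
$$\Gamma_k=\kappa\,\bar a^2+(EZ_{11}^4-3)\sum_j(\bar au_j^2+\bar bu_j\dot u_j)^2,\qquad \kappa=E\epsilon_1^4-3\sigma_\epsilon^4.\tag{S6}$$

Since $F=F_-+\Delta$, we have $E\exp(\mathrm isF)=E\{\exp(\mathrm isF_-)\,E_-\exp(\mathrm is\Delta)\}$. Applying (S5) to the two laws and subtracting gives, uniformly in $k$,
$$\varphi_k(s)-\varphi_{k-1}(s)=-\frac{s^2}{2}E\{\Gamma_k\exp(\mathrm isF_-)\}+O\{\delta_n(s)\}.\tag{S7}$$

The starting value is supplied by Lemma S.3 in Section S3. For every real $\theta$,
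$$\varphi_0(\theta/\sqrt n)\to\exp(-\theta^2V_0/2),\qquad V_0=2\tau^2\sigma_s^4/\xi+4\sigma_\epsilon^2\sigma_s^2S_1+2\sigma_\epsilon^4S.\tag{S8}$$

**Proof of Theorem 1.** By (S3), $E|\Gamma_k|\le L$. Sum (S7) over $k$ with $s=\theta/n$ to get $\varphi_n(\theta/n)-\varphi_0(\theta/n)=O(1/n)$. By (S8), $F/n\to0$ in probability for normal data, so $\varphi_0(\theta/n)\to1$. Hence $F/n\to0$ in probability for the given data as well. The theorem follows from (1) and (S2). ∎

**Proof of Theorem 2.** We first find the limit of $\bar a$. It is a continuous function of $p^{-1}\operatorname{tr}R$ and $p^{-1}\operatorname{tr}R^2$. By (a), these traces converge in probability to the same constants along every sequence $k=k_n$. Since $\bar a$ is bounded, there is a constant $w$ such that
$$\max_kE(\bar a-w)^2\to0.$$

Take $k=n$ and recall that $a=W_{nn}$. Then (S4) gives $E(W_{nn}-w)^2\to0$ for the given data. The variables $W_{ii}$ are identically distributed, so $n^{-1}\sum_iW_{ii}\to w$ and $n^{-1}\sum_iW_{ii}^2\to w^2$ in $L^1$. Comparison with (S2) gives $w=\int g\,\mathrm d\mu$, and hence $w^2=T$.

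Next consider the second term in (S6). It vanishes if $EZ_{11}^4=3$. Otherwise Condition 4 gives $\sum_j\alpha_j^4\le\max_j\alpha_j^2\to0$, and the term tends to zero in $L^1$ by (S3). In both cases
$$\max_kE|\Gamma_k-\kappa T|\to0.$$

Fix $\theta$ and put $s=\theta/\sqrt n$. Then $\delta_n(s)=O(n^{-3/2})$, and by (S4),
$$|E\exp(\mathrm isF_-)-\varphi_{k-1}(s)|\le|s|\,E|\Delta|=O(n^{-1/2}).$$
Therefore (S7) becomes
$$\varphi_k(s)=\Big(1-\frac{\theta^2\kappa T}{2n}\Big)\varphi_{k-1}(s)+o(1/n),$$
uniformly in $k$. The first $n$ powers of the multiplier are bounded in modulus by $\exp(\theta^2|\kappa|T/2)$. Iterating and using (S8),
$$\varphi_n(\theta/\sqrt n)=\Big(1-\frac{\theta^2\kappa T}{2n}\Big)^n\varphi_0(\theta/\sqrt n)+o(1)\to\exp\{-\theta^2(V_0+\kappa T)/2\}.$$
Thus $F/\sqrt n\to N(0,V_0+\kappa T)$ in distribution. The theorem follows from (1), (S2) and Slutsky's lemma. ∎

## S2 Verifying the moment bounds

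Both lemmas concern the mixed samples of Section S1 and assume only Conditions 1-3. Write $\|X\|_4=(EX^4)^{1/4}$.

*Lemma S.1.* For every $j$, $\|u_j\|_4+\|\dot u_j\|_4\le L(|\alpha_j|+n^{-1/2})$. Consequently (S3) holds, and $E|\dot u|^4\le L$.

Proof. Let $\zeta$ be column $j$ of $Z_-$, and put
$$\tilde G=\{I+\lambda(M_--\zeta\zeta^t/p)\}^{-1},\qquad \tilde Y=Y_--\alpha_j\zeta.$$
The pair $(\tilde G,\tilde Y)$ is independent of $\zeta$, and $\|\tilde G\|\le1$. Define
$$q=1+\lambda\zeta^t\tilde G\zeta/p,\qquad l_m=\zeta^t\tilde G^mY_-/p\quad(m=1,2).$$
The Sherman-Morrison formula gives $\zeta^tG_-=\zeta^t\tilde G/q$. Together with $\partial_\lambda(\lambda\tilde G)=\tilde G^2$, this yields
$$\alpha_j-u_j=\frac{\lambda l_1}{q},\qquad -\dot u_j=\frac{l_2}{q}-\frac{l_1}{q}\cdot\frac{\lambda\dot q}{q}.$$
Here $q\ge1$ and $0\le\lambda\dot q=\lambda\zeta^t\tilde G^2\zeta/p\le q$. Therefore
$$|u_j|+|\dot u_j|\le|\alpha_j|+(1+\lambda)|l_1|+|l_2|.$$

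Next,
$$|l_m|\le|\alpha_j|\,|\zeta|^2/p+|\zeta^t\tilde G^m\tilde Y|/p.$$
By Minkowski's inequality, $|\zeta|^2/p$ is bounded in $L^4$. By (c), applied conditionally on $(\tilde G,\tilde Y)$, we have $E(\zeta^t\tilde G^m\tilde Y)^4\le LE|\tilde Y|^4\le Ln^2$. This proves the first assertion. Summing fourth powers gives (S3). Minkowski's inequality gives $(E|\dot u|^4)^{1/2}\le\sum_j\|\dot u_j\|_4^2\le L$. ∎

*Lemma S.2.* The bounds (S4) hold.

Proof. Suppose first that $\lambda>0$. The three matrices in (4) have bounded operator norms, so (c) gives
$$E_-|D-\bar D|^4\le L/n^2.$$
We also have $0\le\dot d\le d/\lambda$ and $|\ddot d|\le2d/\lambda^2$. Thus $D$, and hence $\bar D$, lies in the convex set
$$\{(d_0,d_1,d_2):\ d_0\ge1,\ |d_1|\le d_0/\lambda,\ |d_2|\le2d_0/\lambda^2\}.$$
The functions $a,b,c$ and all their partial derivatives are polynomials in $1/d_0$, $d_1/d_0$ and $d_2/d_0$. Each of them is therefore bounded on this set.

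Put $H=1+|u|+|\dot u|$ and $N=1+e^2+\dot e^2$. Since $\dot u=-Z_-^tG_-^2Y_-/p$ and $\|Z_-^tG_-\|^2\le p/\lambda$, we have $H\le L(1+|Y_-|/\sqrt p)$. By (c) and Minkowski's inequality,
$$EH^8\le L,\qquad E_-N^4\le LH^8.$$
The boundedness of the coefficients and of their first derivatives gives
$$|\bar\Delta|\le LN,\qquad |a-\bar a|\le L|D-\bar D|,\qquad |\Delta-\bar\Delta|\le L|D-\bar D|N.$$
By the Cauchy-Schwarz inequality, these imply every bound in (S4) except the one for $E_-(\Delta-\bar\Delta)$.

For that bound, expand $a,b,c$ to first order at $\bar D$. The remainder contributes at most $LE_-(|D-\bar D|^2N)\le LH^2/n$. The linear terms contribute bounded multiples of the conditional covariances between a coordinate of $D$ and one of $e^2$, $e\dot e$ and $1$. By (S1), for symmetric $A$ and vectors $v_1,v_2$,
$$\big|\operatorname{cov}\{x^tAx,\ (v_1^tx)(v_2^tx)\}\big|\le L\|A\|\,|v_1|\,|v_2|.\tag{S9}$$
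Because of the factor $1/p$ in (4), each of these covariances is at most $LH^2/n$ in modulus. Hence $E|E_-(\Delta-\bar\Delta)|\le L/n$.

Suppose now that $\lambda=0$. Then $d=1$, $\dot d=|z|^2/p$, $u=\alpha$ and $a-\bar a=\dot d-1$. Using $\sigma_s^2+\sigma_\epsilon^2=1$, formula (3) gives
$$\bar\Delta=-2e\dot e-2\sigma_s^2\operatorname{tr}K_-/p,$$
$$\Delta-\bar\Delta=(\dot d-1)(e^2-1)+\sigma_s^2\{\ddot d-E_-\ddot d-(\dot d-1)^2\}.$$
By (c) and Lemma S.1, $E(e\dot e)^4\le LE|\dot u|^4\le L$. By Minkowski's inequality, $\operatorname{tr}K_-/p$ is bounded in $L^4$. Thus $E\bar\Delta^4\le L$.

By (c) again, $\|e^2-1\|_4\le L$, $\|\dot d-1\|_4\le L/\sqrt n$, and
$$E(\ddot d-E_-\ddot d)^2\le Lp^{-2}E\operatorname{tr}M_-^2\le L/n.$$
The last step holds because the diagonal entries of $M_-$ have bounded second moments and the others have second moment $1/p$. These estimates give the two mean square bounds in (S4). Finally, (S9) gives $|E_-\{(\dot d-1)(e^2-1)\}|\le L/n$, and $E_-(\dot d-1)^2\le L/n$. Hence $|E_-(\Delta-\bar\Delta)|\le L/n$. ∎

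## S3 A lemma for normal data

*Lemma S.3.* Suppose that Conditions 1-3 hold and that the covariates and errors are normal. Then $F/\sqrt n\to N(0,V_0)$ in distribution, with $V_0$ as in (S8).

Proof. For an orthogonal matrix $O$, replacing $(Z,\alpha)$ by $(ZO,O^t\alpha)$ leaves $M$ and $Y$ unchanged, and $ZO$ has the same law as $Z$. The law of $F$ therefore depends on $\alpha$ only through $|\alpha|$. We may take $\alpha=\sigma_s\gamma/|\gamma|$, where $\gamma\sim N(0,I_p)$ is independent of $(Z,\epsilon)$.

Put $\eta=\epsilon/\sigma_\epsilon$, $\rho=\sqrt p/|\gamma|$ and $\bar h=p^{-1}\operatorname{tr}h(K)$. Since $Z^tWZ=p\,h(K)$ and $\operatorname{tr}(WM)=p\bar h$,
$$F=\rho^2\sigma_s^2\,\gamma^t\{h(K)-\bar hI\}\gamma+2\rho\,\sigma_s\sigma_\epsilon\,\frac{\eta^tWZ\gamma}{\sqrt p}+\sigma_\epsilon^2(\eta^tW\eta-\operatorname{tr}W).$$
With the factors $\rho$ removed, each term has conditional mean zero given $Z$, and conditional variance $O_P(n)$ by (S2). Since $\rho\to1$ in probability,
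$$F=\omega^tA\omega-\operatorname{tr}A+o_P(\sqrt n),$$
where $\omega=(\gamma^t,\eta^t)^t$ is standard normal and independent of $Z$, and
$$A=\begin{pmatrix}\sigma_s^2\{h(K)-\bar hI\}&\sigma_s\sigma_\epsilon Z^tW/\sqrt p\\[2pt] \sigma_s\sigma_\epsilon WZ/\sqrt p&\sigma_\epsilon^2W\end{pmatrix}.$$

By (S2),
$$\frac2n\operatorname{tr}A^2=2\sigma_s^4\,\frac pn\Big\{\frac{\operatorname{tr}h(K)^2}{p}-\bar h^2\Big\}+4\sigma_s^2\sigma_\epsilon^2\,\frac{\operatorname{tr}(W^2M)}{n}+2\sigma_\epsilon^4\,\frac{\operatorname{tr}W^2}{n}\to V_0$$
in probability. Also $\|A\|=O_P(1)$. For $\lambda>0$ this holds because $g$, $h$ and $\sqrt x\,g$ are bounded, and for $\lambda=0$ it follows from (b).

Given $Z$, the variable $\omega^tA\omega-\operatorname{tr}A$ is a sum of independent centered $\chi_1^2$ variables weighted by the eigenvalues of $A$. Since $\log E\exp\{\mathrm iy(\chi_1^2-1)\}=-y^2+O(|y|^3)$, the logarithm of its conditional characteristic function at $\theta/\sqrt n$ is
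$$-\frac{\theta^2}{n}\operatorname{tr}A^2+O\big\{|\theta|^3(n+p)\|A\|^3n^{-3/2}\big\}.$$
This tends to $-\theta^2V_0/2$ in probability. Bounded convergence and Slutsky's lemma complete the proof. ∎
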